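# THE NUMBER OF OPTIMAL STATIONARY PROGRAMS IN GROWTH MODELS WITH QUADRATIC UTILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many optimal steady states a discounted von Neumann model with $m$ goods, $n$ activities and a concave quadratic utility can have. For nondegenerate models with positive endowments and a bounded set of steady states, we find the maximum exactly when $m\le2$ or $n\le3$. It is asymptotic to $(2^m-1)2^n$ when $n\to\infty$ and $m\le n/(20\log\log n)$. When $m\le n/\log n$, asymptotically half that many can be attracting. We also show that every $\delta$-productive simple Leontief technology with $d$ goods of distinct capital intensities has, for some quadratic utility, $2^d-1$ competitive steady states, one for each non-empty set of consumed goods.

## 1. INTRODUCTION

It has been known since the work of Sutherland [15] that a convex growth model with discounting can have several optimal stationary programs. Brock [2] gave conditions which exclude this. Hansen and Koopmans [8] computed such programs by fixed point methods, and Dantzig and Manne [5] did so by complementary pivoting when utility is linear. Chung and Gale [3] extended the pivoting method to concave quadratic utility, one motive being that in a Leontief economy a linear utility leads to the consumption of a single good. Their algorithm returns one optimal stationary program. Our subject is how many there can be.

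For linear utility the competitive conditions have the form of the equilibrium conditions of a bimatrix game, and the counting problem for games is well studied. Keiding [11] bounded the count by the number of vertices of a polytope. This is polynomial in $n$ for fixed $m$, and $O(2.6^n)$ for $m=n$. Von Stengel [16] constructed square games with about $2.4^n$ equilibria, and rank-one games with $2^n-1$ equilibria appear in [1]. See [9] for a recent account. We know of no corresponding results for growth models with quadratic utility.

We show that with quadratic utility nearly every conceivable regime can be an optimal steady state of one and the same economy. A regime is a choice of a non-empty set of scarce goods and a set of operated activities. For every discount factor, all but a vanishing fraction of the $(2^m-1)2^n$ regimes can occur together if $m\le n/(20\log\log n)$, while for $m\ge(\frac12+\epsilon)n$ only an exponentially small fraction can (Theorem 4). We find the exact maximum for $m\le2$ or $n\le3$. For $m=n$ we obtain $3^n-2^n$, which for large $n$ exceeds what linear utility permits (Theorem 3). For $m\le n/\log n$, about half of all regimes can be attracting steady states (Theorem 5). The upper bounds are for nondegenerate models with positive endowments and bounded steady states.

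We also return to the Leontief economies which motivated [3]. There the technology need not be specially built. If it is $\delta$-productive and its capital intensities are distinct, an explicit strictly concave quadratic utility makes every non-empty set of goods the set consumed in some optimal steady state (Theorem 2).

The rapidly growing scales of Section 4 are in the spirit of the long pivoting and parametric paths of Murty [14], Fathi [7], and Mairal and Yu [12]. Those examples pass through exponentially many bases as a parameter moves. Here the bases solve a single problem simultaneously.

## 2. THE MODEL AND AN UPPER BOUND

We write $E$ for the identity matrix and $e$ for a vector of ones. Strict inequalities between vectors or matrices hold in every entry. Logarithms are to base 2.

As in [3], a model consists of $m$ by $n$ matrices $A$ and $B$, an $m$-vector $b$, a discount factor $\delta\in(0,1)$, and a utility
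$$\omega(x)=cx-\tfrac12xDx$$
with $D$ symmetric and positive semi-definite. The factor $\delta$ is arbitrary and is fixed throughout. A *program* is a sequence $x_t\ge0$ with $Ax_{t+1}\le Bx_t+b$. It is *optimal* if it maximizes $\sum\delta^t\omega(x_t)$ among programs with the same $x_0$. Put
$$R=A-B,\qquad C=A-\delta B,\qquad P=\{x\ge0: Rx\le b\}.$$
The stationary programs are the points of $P$. Such a program is *competitive* if there is $p\ge0$ with
$$u=b-Rx\ge0,\qquad v=pC-\nabla\omega(x)\ge0,\qquad pu=vx=0. \tag{2.1}$$
When $B\ge0$, competitive programs are optimal [3, Theorem 1].

**Definition:**

A model is *standard* if $A,B\ge0$, $b>0$ and $P$ is bounded.

Standard models satisfy both hypotheses of [3]. Their programs are bounded. Indeed, since $P$ is bounded there is $r\ge0$ with $rR>0$. Then $rA>0$ and $rB\le\rho\, rA$ for some $\rho<1$, so $rAx_{t+1}\le\rho\, rAx_t+rb$.

The next lemma is of a familiar kind [8], [15]. We prove it under our hypotheses.

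**Lemma 1:**

In a standard model every optimal stationary program is competitive.

■ Let $(x)$ be optimal and $g=\nabla\omega(x)$. Differentiating along segments of programs shows that $(x)$ is also optimal for the linear utility $g$. For $k\ge-b$ let $V(k)$ be the supremum of $\sum_{t\ge1}\delta^{t-1}gx_t$ over programs $(x_t)_{t\ge1}$ with $Ax_1\le k+b$. Then $V$ is finite, concave and non-decreasing, and $V(Bx)=gx+\delta V(Bx)$.

Since $b>0$, the point $Bx$ is interior to the domain of $V$. The supergradients there form a non-empty compact convex set $\Pi$ of non-negative vectors. For $p\in\Pi$ and $y\ge0$,
$$gy+\delta V(By)\le V(Ay-b)\le V(Bx)+p(Ay-Bx-b).$$
Taking $y=x$ gives $pu=0$ and equality throughout. So $x$ maximizes $gy+\delta V(By)-pAy$ over $y\ge0$. Hence some $p'\in\Pi$ satisfies $pA-\delta p'B\ge g$, with equality where $x_j>0$. Repeating this step gives a sequence in $\Pi$, and any limit point of its arithmetic means satisfies (2.1). ■

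The *type* of a solution $(x,p)$ of (2.1) is the pair $(I,J)$ of supports of $p$ and $x$. The solution is *regular* if $p+u>0$, $x+v>0$, and the matrix
$$M_{IJ}=\begin{pmatrix}D_{JJ}&C_{IJ}^T\\-R_{IJ}&0\end{pmatrix}$$
is non-singular. Its *index* is then the sign of $\det M_{IJ}$, the empty determinant being 1.

A model is *regular* (nondegenerate) if all its solutions are. This holds whenever $(b,c)$ avoids finitely many proper subspaces. In a regular model each type has at most one solution, and $x$ determines the type. So the relative interior of each face of $P$ contains at most one competitive program.

**Lemma 2:**

In a regular standard model the indices sum to 1. In particular the number of solutions is odd.

■ This is the usual degree argument (see [4, Chapter 6], and [6] for oddness). The solutions are the zeros of the map $(x,p)\mapsto(\min(x,v),\min(p,u))$. Near a regular solution this map is affine with determinant $\det M_{IJ}$. Every solution has $x\in P$ and
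$$pb=pRx\le pCx=cx-xDx\le cx .$$
So the zeros stay bounded as $c$ moves along a segment to $-e$. For $c=-e$ the only zero is the origin, which has index 1. ■

Let $\nu(m,n)$ be the largest number of optimal stationary programs of a regular standard model. Define
$$\Phi(m,n)=\sum_{k=0}^n\binom{m-1+\min(k,n-k)}{m-1}2^k .$$
By McMullen's Upper Bound Theorem [13], an $n$-dimensional polytope with at most $m+n$ facets has at most $\Phi(m,n)$ non-empty faces, itself included. We use this as Keiding [11] used the bound on vertices.

**Theorem 1:**

$$\nu(m,n)\le\Phi(m,n)-2^n \tag{2.2}$$
and
$$\nu(m,n)\le(2^m-1)(2^n-1). \tag{2.3}$$

■ Solutions with $p=0$ are the points of $P$ which maximize $\omega$ on the orthant. They form a convex set, so there is at most one. Every other solution has $I$ and $J$ non-empty, and lies in the relative interior of a face not containing the origin. Exactly $2^n$ faces contain the origin. This gives both bounds with 1 added on the right. Both right sides are odd, so Lemma 2 removes the 1. ■

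If $D=0$, regularity forces $|I|=|J|$ and $x$ is a vertex of $P$. This gives the bounds for linear utility quoted in the introduction.

## 3. THE CASE OF A LEONTIEF TECHNOLOGY

Consider $d$ produced goods, a square input matrix $a\ge0$, labor requirements $\ell>0$, and one unit of labor per period. Outputs $y_t\ge0$ and consumptions $z_t\ge0$ satisfy
$$ay_{t+1}+z_{t+1}\le y_t,\qquad \ell y_{t+1}\le1 .$$
We call the technology *$\delta$-productive* if the spectral radius of $a$ is less than $\delta$. Since $b$ has zero entries here, we count competitive programs, all of which are optimal. Put
$$h=\ell(E-a)^{-1},\qquad\pi=\ell(\delta E-a)^{-1},\qquad\kappa_j=\pi_j/h_j .$$
Thus $\kappa_j$ is the ratio of the production price of good $j$ to its labor value. We call it the *capital intensity* of the good. Utility depends only on $z$. It is *increasing* if $\nabla\omega>0$ on the set $\{z\ge0:hz\le1\}$ of sustainable consumptions.

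**Theorem 2:**

Let the Leontief technology be $\delta$-productive.

(a) If an increasing concave quadratic utility has finitely many competitive stationary programs, it has at most $2^d-1$.

(b) If the $\kappa_j$ are all equal, every increasing strictly concave quadratic utility has exactly one.

(c) If the $\kappa_j$ are distinct, some increasing strictly concave quadratic utility has exactly $2^d-1$, one for each non-empty set of consumed goods.

■ We first make the non-substitution reduction, as in [2]. For an increasing utility we claim that $(y,z)$ is competitive exactly when $y=(E-a)^{-1}z$ and, for some $w>0$,
$$z\ge0,\qquad hz=1,\qquad\nabla\omega(z)\le w\pi\ \text{ with equality where } z_j>0. \tag{3.1}$$
If (3.1) holds, use the wage $w$ and the prices $w\pi$.

Conversely, let $p,w$ be competitive prices. Since $z$ is sustainable, $p\ge\nabla\omega(z)>0$, so $y=(E-a)^{-1}z$. The vector $r=w\ell-p(\delta E-a)$ satisfies $r\ge0$ and $ry=0$. Hence $w\pi-p=r(\delta E-a)^{-1}\ge0$, which gives $w>0$ and $hz=\ell y=1$. The power series in $a$ show that $(\delta E-a)^{-1}z$ has the same support as $y$. So $(w\pi-p)z=0$, and (3.1) follows.

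The solutions of (3.1) with a given support form a convex set, which proves (a). In case (b), (3.1) says that $z$ maximizes $\omega$ on $\{z\ge0:hz=1\}$.

For (c), measure consumption in units for which $h=e$ and $\pi=\kappa$. Write $\mu_r=\sum_j\kappa_j^rz_j$ and define
$$\omega(z)=\epsilon|z|^2-\frac12\sum_{j,k}|\kappa_j-\kappa_k|^3z_jz_k+3\mu_1\mu_2+(\mu_0-2)\mu_3-\frac{K_1}2\big((\mu_0-1)^2+\mu_1^2\big)+K_2\mu_1 .$$

Concavity rests on a classical identity for cubic splines. Suppose $\mu_0=\mu_1=0$, and let
$$f(t)=\sum_j z_j(t-\kappa_j)_+,\qquad g(t)=\sum_j z_j|t-\kappa_j|^3 .$$
Then $f$ has compact support and $g''=12f$. Two integrations by parts give
$$\sum_{j,k}|\kappa_j-\kappa_k|^3z_jz_k=\sum_jz_jg(\kappa_j)=12\int f^2 .$$
This is positive for $z\ne0$ because the $\kappa_j$ are distinct. So for small $\epsilon>0$ the quadratic part of $\omega$ is negative definite on the subspace $\mu_0=\mu_1=0$. It is then negative definite everywhere for large $K_1$. Finally, $\omega$ is increasing for large $K_2$.

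Using $|t|^3=2t_+^3-t^3$, we find that on the plane $\mu_0=1$,
$$\nabla\omega(z)=2Tz+(K_2-K_1\mu_1+6\mu_2)\kappa,\qquad(Tz)_j=\epsilon z_j-\sum_k(\kappa_j-\kappa_k)_+^3z_k .$$
Hence (3.1) says that $ez=1$ and $Tz\le\tau\kappa$ for some real $\tau$, with equality on the support $J$ of $z$.

Order the goods by increasing $\kappa_j$. Then $T$ is triangular, with positive diagonal and no other positive entry. For each non-empty $J$ the vector $T_{JJ}^{-1}\kappa_J$ is therefore positive, and exactly one multiple of it has sum 1. For this $z$ we have $\tau>0$, and $(Tz)_j\le0<\tau\kappa_j$ for $j\notin J$. ■

## 4. SWITCHING SYSTEMS

To reach the bounds of Theorem 1 we first free ourselves from the requirement of concavity.

**Definition:**

A *switching system* is a triple $(Q,Y,N)$, where $Q$ and $Y$ are real $m$ by $n$ matrices and $N$ is a strictly upper triangular $n$ by $n$ matrix. It is *proper* if $Y>0$ and $N\ge0$. Put $y=pY-Nx$. A pair $(I,J)$ with $I\ne\emptyset$ is *admissible* if the square linear system
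$$x_j=y_j\ (j\in J),\quad x_j=0\ (j\notin J),\quad(Qx)_i=1\ (i\in I),\quad p_i=0\ (i\notin I) \tag{4.1}$$
has a unique solution, and this solution satisfies
$$y>0,\qquad p_i>0\ (i\in I),\qquad(Qx)_i<1\ (i\notin I). \tag{4.2}$$

For $N=0$ these look like competitive conditions for the *convex* utility $\frac12|x|^2$. The key fact is that a concave utility can imitate them.

**Lemma 3:**

For every proper switching system there is a regular standard model of the same size which has a solution of type $(I,J)$ for every admissible pair. It can be chosen with $A,B>0$, with $D$ positive definite, and with $\nabla\omega>0$ on $P$.

■ We may assume $Q>0$. Indeed, for an admissible pair, replace the equations $(Qx)_i=1$ by the requirement that these numbers be equal. The solutions form a line, which is unchanged when a positive constant is added to every entry of $Q$. The addition therefore only multiplies the solution of (4.1) by a positive factor, and preserves (4.2).

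For a large number $K$ put
$$s_j=K^j,\qquad c_j=2K^{2j},\qquad\lambda_j=K^{3j},\qquad\Lambda=\operatorname{diag}(\lambda_j),$$
$$D_{jj}=\lambda_j,\qquad D_{jk}=D_{kj}=c_js_k-\lambda_jN_{jk}\quad(j<k).$$
Then $\Lambda^{-1/2}D\Lambda^{-1/2}=E+O(K^{-1/2})$, so $D$ is positive definite. Define $U$ by
$$D=cs^T-\Lambda U,\qquad\text{so that}\qquad\nabla\omega(x)=(1-sx)c+\Lambda Ux. \tag{4.3}$$
On and above the diagonal, $U$ agrees with $E+N$. For $j>k$,
$$U_{jk}=2K^{k-j}-2K^{2(k-j)}+K^{3(k-j)}N_{kj}.$$
Thus $U\ge0$, and $U\to E+N$ as $K\to\infty$.

Conditions (4.1) and (4.2) survive small perturbations. So if $K$ is large and then $\epsilon>0$ is small, every admissible pair remains admissible when $y$ is replaced by
$$y=pY-(U-E)x-\epsilon\Lambda^{-1}c. \tag{4.4}$$
Now set
$$b=e,\qquad R=es^T+\epsilon Q,\qquad C=\theta Y\Lambda,\qquad B=\frac{C-R}{1-\delta},\qquad A=R+B .$$
Then $A-\delta B=C$. For large $\theta$ we have $A,B>0$, and the model is standard. On $P$ we have $sx<1$, so $\nabla\omega>0$ there by (4.3).

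Let $(x,p)$ solve (4.1) with (4.4), for an admissible pair. Put $\tau=1/(sx+\epsilon)$, $x'=\tau x$ and $p'=\tau p/\theta$. Then $1-sx'=\tau\epsilon$, and the slacks in (2.1) at $(x',p')$ are
$$u=\tau\epsilon(e-Qx),\qquad v=\tau\Lambda(y-x).$$
So $(x',p')$ is a strictly complementary solution of type $(I,J)$.

If $M_{IJ}$ were singular, the linear equations of this type would have other solutions near $(x',p')$. The inverse change of variables, with $\tau=(1-sx')/\epsilon$, would turn them into other solutions of (4.1) with (4.4). Hence $(x',p')$ is regular. A small perturbation of $(b,c)$ now makes the whole model regular and preserves the other properties. ■

We need two ways of building switching systems.

**Lemma 4:**

Let $Q$ and $Y$ be block diagonal, with blocks taken from systems $(Q^l,Y^l,0)$. A block with no rows, that is, a set of zero columns, is allowed. For small $\eta>0$, a pair $(I,J)$ with $I\neq\emptyset$ is admissible for $(Q,Y+\eta ee^T,0)$ if its restriction to each block that $I$ meets is admissible.

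■ For $\eta=0$ the equations separate and have a unique solution. It satisfies (4.2), except that $y_j=0$ in the blocks which $I$ misses. For small $\eta>0$ these entries become $\eta\,ep>0$, and the other inequalities persist. ■

The second construction replaces an activity by a group of activities, any one of which can do its work. It also removes the sign restriction on $Y$.

**Lemma 5:**

Let $(Q,Y,0)$ be any switching system with $r$ columns. Partition $\{1,\dots,n\}$ into non-empty groups $S_0,S_1,\dots,S_r$, with the highest indices in $S_0$. Let $J^*$ be the set of $g\ge1$ for which $J$ meets $S_g$. There is a proper system with $n$ columns in which $(I,J)$ is admissible whenever $J$ meets $S_0$ and $(I,J^*)$ is admissible for $(Q,Y,0)$.

■ Choose $\alpha>\max|Y_{ig}|$ and a small $\eta>0$. Put $X_g=\sum_{j\in S_g}x_j$ and
$$w_0=ep,\qquad w_g=(pY)_g+\alpha(ep-X_0)\quad(g\ge1).$$
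For $j\in S_g$ define
$$y_j=w_g-(1-\eta)\sum_{k\in S_g,\ k>j}x_k .$$
Let column $j$ of the new $Q$ be column $g$ of the old one, or zero if $g=0$. This system is proper.

Solving the first two sets of equations in (4.1) from the highest index down gives $y_j=\eta^lw_g$, where $l$ is the number of elements of $J\cap S_g$ above $j$. So $X_g=(1+O(\eta))w_g$ if $J$ meets $S_g$, and $X_g=0$ otherwise.

Suppose $J$ meets $S_0$. As $\eta\to0$, each linear form $w_g$ with $g\ge1$ tends to $(pY)_g$, and the remaining equations for $p$ tend to those of $(I,J^*)$. For small $\eta$ they therefore have a unique solution. It has all $w_g>0$ and satisfies (4.2). ■

## 5. THE LARGEST NUMBER OF STATIONARY PROGRAMS

All the lower bounds below are attained by models with the additional properties listed in Lemma 3.

**Theorem 3:**

If $n=n_1+\dots+n_m$ with all $n_i\ge1$, then
$$\nu(m,n)\ge\prod_{i=1}^m(2^{n_i+1}-1)-2^n. \tag{5.1}$$
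In particular $\nu(n,n)\ge3^n-2^n$. Equality holds in (2.2) if $m\le2$ or $n\le3$. Thus
$$\nu(1,n)=2^n-1,\qquad\nu(2,n)=(2^{\lfloor n/2\rfloor+1}-1)(2^{\lceil n/2\rceil+1}-1)-2^n,$$
$$\nu(m,1)=1,\qquad\nu(m,2)=2m+1,\qquad\nu(m,3)=6m+1 .$$

■ We use two kinds of blocks, both with $Y=Q>0$.

A *simplex block* is a single row of $k$ ones. Each non-empty $J$ is admissible, with $p=1/|J|$. This gives $2^k-1$ pairs.

A *polygon block* has two columns and $k$ rows $Q_i=(\cos\alpha_i,\sin\alpha_i)$, where $0<\alpha_1<\dots<\alpha_k<\pi/2$. It has the following $2k+1$ admissible pairs:

- $(\{i\},\{1,2\})$, with $x=Q_i$;
- $(\{i,i+1\},\{1,2\})$, with $x$ a positive multiple of $Q_i+Q_{i+1}$;
- $(\{1\},\{1\})$ and $(\{k\},\{2\})$, with $x$ on an axis.

In each case the rows in $I$ are exactly those making the smallest angle with $x$, as (4.2) requires.

Suppose block $l$ has $n_l$ columns and $a_l$ admissible pairs. Lemmas 4 and 3 then give at least $\prod(a_l+2^{n_l})-2^n$ optimal stationary programs. Simplex blocks yield (5.1).

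From the definition, $\Phi(1,n)=2^{n+1}-1$ and
$$\Phi(2,n)=(1+2+\dots+2^{\lfloor n/2\rfloor})(1+2+\dots+2^{\lceil n/2\rceil}).$$
So (5.1) meets (2.2) when $m\le2\le n$. For $n=1$ the bound is 1, and Lemma 2 applies. For $n=2$, one polygon gives $2m+1=\Phi(m,2)-4$. For $n=3$ and $m\ge2$, a polygon with $m-1$ rows and a simplex block with one column give $3(2m+3)-8=\Phi(m,3)-8$. ■

Simplex blocks give almost all types only when each good has about $\log m$ activities of its own. To do better we let the goods share activities.

**Lemma 6:**

Let $L$ be a sufficiently large power of 4. There is an $L$ by $L$ system $(Q,Y,0)$ with the following property. Let $I$ be a uniformly random set of rows, and let $J$ omit each column independently with probability $L^{-2}$. Then $(I,J)$ is admissible with probability at least $1-\exp(-L^{1/8})$.

■ Let $\Gamma$ be the Kronecker power of order $L$ of the 4 by 4 matrix $\frac12ee^T-E$. It is symmetric and orthogonal, its entries are $\pm L^{-1/2}$, and $\Gamma e=e$. Put
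$$Y=\Gamma+L^{-3/4}ee^T,\qquad Q=Y^{-1}=\Gamma-\frac{L^{-3/4}}{1+L^{1/4}}\,ee^T .$$
The entries of both are at most $2L^{-1/2}$ in absolute value.

Let $\chi$ be the diagonal matrix indicating $I$. Let $F$ be the complement of $J$, and let $y^F$ agree with $y$ on $F$ and vanish elsewhere. In (4.1) we have $x=y-y^F$, so $Qx=p-Qy^F$. Thus (4.1) is equivalent to $x=y-y^F$, $p=\chi(e+Qy^F)$ and
$$y=Y\chi e+Y\chi Q\,y^F. \tag{5.2}$$

The means of $Y\chi e$ and $Y\chi Q$ are $\frac12(1+L^{1/4})e$ and $\frac12E$. By Hoeffding's inequality, a sum of independent variables with ranges of lengths $d_i$ differs from its mean by more than $t$ with probability at most $2\exp(-2t^2/\sum d_i^2)$. We apply this to each entry, and use a union bound for $F$. Outside an event of probability at most
$$2L\exp(-L^{1/4}/2)+2L^2\exp(-L^{1/4}/8)+L^{-L^{1/8}}\le\exp(-L^{1/8}),$$
the following hold:

- each entry of $Y\chi e$ is within $L^{1/8}$ of its mean, so in particular $I\ne\emptyset$;
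- each entry of $Y\chi Q$ is within $L^{-3/8}$ of its mean;
- $|F|\le L^{1/8}$.

Then (5.2) reads $y=Y\chi e+\frac12y^F+\Delta y$, where $\|\Delta y\|_\infty\le L^{-1/4}\|y\|_\infty$. The right side is a contraction in $y$. So there is a unique solution, and $\|y\|_\infty\le2L^{1/4}$. Every entry of $y-\frac12y^F$ is at least $\frac12L^{1/4}-L^{1/8}-2$, so $y>0$. Finally
$$\|Qy^F\|_\infty\le L^{1/8}\cdot2L^{-1/2}\cdot2L^{1/4}<1,$$
which gives the other two inequalities in (4.2). ■

Our principal result is the following.

**Theorem 4:**

(a) As $n\to\infty$, uniformly for $1\le m\le n/(20\log\log n)$,
$$\nu(m,n)=(1-o(1))(2^m-1)2^n .$$

(b) For each $\epsilon>0$ there is $\gamma>0$ such that $\nu(m,n)\le2\cdot2^{(1-\gamma)(m+n)}$ whenever $m\ge(\frac12+\epsilon)n$.

■ (a) The upper bound is (2.3). Let $L$ be the least power of 4 with $L\ge(2\log n)^8$. Divide the goods into sets of size $L$, leaving fewer than $L$ over. Give each set the system of Lemma 6, and each leftover good the block $Q=Y=(1)$. Join these blocks by Lemma 4.

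Now apply Lemma 5. Use groups of size $2\log L$ for the columns of the large blocks, and of size $\lceil2\log n\rceil$ for the leftover columns. Since $2\log L=(16+o(1))\log\log n$, this takes at most $(0.8+o(1))n$ activities. Put all the others in $S_0$.

Choose $(I,J)$ uniformly at random. Each large block fails to be admissible with probability at most $n^{-2}$. The set $J$ misses a given leftover group with probability at most $n^{-2}$, and misses $S_0$ with probability at most $2^{-n/10}$. If none of these events occurs and $I\ne\emptyset$, then $(I,J)$ is admissible. Since $I\ne\emptyset$ has probability at least $\frac12$, a fraction $1-O(1/n)$ of the $(2^m-1)2^n$ pairs with $I\neq\emptyset$ is admissible. Lemma 3 completes the proof.

(b) Pairing the terms $k$ and $n-k$ gives
$$\Phi(m,n)\le2^{m+n+1}\sum_{k\le n/2}\binom{m-1+k}{k}2^{-m-k}.$$
The sum is the probability of at least $m$ heads in $m+\lfloor n/2\rfloor$ tosses of a fair coin. For $m\ge(\frac12+\epsilon)n$ it is at most $2^{-\gamma(m+n)}$, by the one-sided form of Hoeffding's inequality. Now use (2.2). ■

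## 6. ATTRACTING STATIONARY PROGRAMS

Call an optimal stationary program $(x)$ *attracting* if, from every $x_0\ge0$ sufficiently near $x$, the optimal program is unique and converges to $x$.

**Theorem 5:**

As $n\to\infty$ with $1\le m\le n/\log n$, there are regular standard models with at least $(\frac12-o(1))(2^m-1)2^n$ attracting optimal stationary programs.

■ Divide the activities into groups $S_0,\dots,S_m$ of nearly equal size, with the highest indices in $S_0$. Give good $i$ a simplex block on $S_i$, and let the columns in $S_0$ be zero. Apply Lemma 4, which fixes $\eta$, and then Lemma 3.

Call a type *full* if $I\ne\emptyset$ and $J$ meets every group. Each full type has a solution. Since $(m+1)2^{-\lfloor n/(m+1)\rfloor}\to0$, only $o(2^{m+n})$ other types have one. By Lemma 2, more than half of all solutions have index $+1$. It therefore suffices to choose $K$, $\epsilon$ and $\theta$, in that order, so that every solution of full type and index $+1$ is attracting.

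Fix such a type. Restrict all vectors and matrices to the goods $I$ and activities $J$, and put
$$C_0=Y\Lambda,\qquad W=RD^{-1}C_0^T,\qquad H=C_0D^{-1}C_0^T .$$
The rows of $C_0$ are independent, so $H$ is positive definite. Also $\det M_{IJ}=\det D\,\det(\theta W)$, so $\det W>0$.

*Step 1: for large $K$ and small $\epsilon$, all eigenvalues of $WH^{-1}$ have positive real part.*

Write $WH^{-1}=e\sigma^T+\epsilon G$, where
$$\sigma^T=s^TD^{-1}C_0^TH^{-1},\qquad G=QD^{-1}C_0^TH^{-1}.$$
Let $k\ne0$ be a complex vector with $\sigma k=0$. Put $r=-H^{-1}k$ and $\zeta=-D^{-1}C_0^Tr$. Then $C_0\zeta=k$, $Q\zeta=Gk$ and $s\zeta=0$. By (4.3), $\zeta=U^{-1}Y^Tr$.

For any vector of this last form, as $K\to\infty$,
$$\zeta_j=r_i+\eta\,er+o(|r|)\quad(j\in S_i,\ i\in I),\qquad\zeta_j=\eta\,er+o(|r|)\quad\text{otherwise}.$$
Let $\beta_i=\sum_{j\in J\cap S_i}\lambda_j$, and let $\xi_i=\beta_i^{-1}\sum_{j\in J\cap S_i}\lambda_j\zeta_j$. Then $\xi=(E+\eta ee^T)r+o(|r|)$, so we may use $\xi$ as coordinates in place of $r$.

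The largest index $j_0$ in $J$ belongs to $S_0$. Hence $s\zeta=s_{j_0}\sum_ia_i\xi_i$, with real coefficients $a_i\to\eta/(1+\eta|I|)>0$. Moreover, modulo multiples of $e$,
$$k\equiv(\beta_i\xi_i)_{i\in I},\qquad Gk\equiv(|J\cap S_i|\,\xi_i)_{i\in I}+o(|\xi|).$$
Let $f_i=a_i\bar\xi_i$. Since $s\zeta=0$ we have $fe=0$. So for large $K$,
$$fk=\sum a_i\beta_i|\xi_i|^2>0,\qquad\operatorname{Re}fGk=\sum a_i|J\cap S_i|\,|\xi_i|^2+o(|\xi|^2)>0. \tag{6.1}$$

The first inequality excludes $k=e$. Thus $\sigma e\ne0$, and $e\sigma^T$ is diagonalizable. By first order perturbation theory [10, Chapter II], $WH^{-1}$ has one real eigenvalue near $\sigma e$. The others are $\epsilon\mu+o(\epsilon)$, where $Gk\equiv\mu k$ modulo $e$ for some $k\ne0$ with $\sigma k=0$. By (6.1), each such $\mu$ has positive real part. Since $\det(WH^{-1})>0$, the first eigenvalue is positive too.

*Step 2: for large $\theta$, the solution $(x,p)$ is attracting.*

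We seek $x_t=x+\zeta_t$ and $p_t=p+r_t$ for $t\ge1$, supported on $J$ and $I$, with
$$D\zeta_t+A^Tr_t-\delta B^Tr_{t+1}=0,\qquad A\zeta_{t+1}=B\zeta_t. \tag{6.2}$$
For a square matrix $Z$ to be chosen, put
$$F=E-\frac{1-\delta}\theta Z,\qquad V=C_0^T+\frac\delta\theta\Big(C_0-\frac R\theta\Big)^TZ,$$
so that $\theta V=A^T-\delta B^TF$. Let $r_{t+1}=Fr_t$ and $\zeta_t=-\theta D^{-1}Vr_t$. The first equation in (6.2) then holds, and the second holds provided
$$RD^{-1}VF=\Big(C_0-\frac R\theta\Big)D^{-1}VZ .$$
At $1/\theta=0$ this reads $W=HZ$. By the implicit function theorem it has a solution $Z\to H^{-1}W$ as $\theta\to\infty$. By Step 1, $F$ then has spectral radius less than 1 for large $\theta$.

Also $AD^{-1}V=\frac\theta{1-\delta}(H+o(1))$ is invertible. So, given $x_0$, we can choose $r_1$, linearly in $x_0-x$, to make the first period's constraints tight for the goods in $I$.

Return now to the unrestricted matrices. For $x_0$ near $x$, all $\zeta_t$ and $r_t$ are small and tend to zero. By strict complementarity, $(x_t)$ is a program, $p_t\ge0$, and goods with positive prices are fully used. Likewise $p_tA-\delta p_{t+1}B\ge\nabla\omega(x_t)$, with equality on $J$.

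Let $(x_t+d_t)$ be any other program, with $d_0=0$. By strict concavity,
$$\sum_{t\ge1}\delta^t\big(\omega(x_t+d_t)-\omega(x_t)\big)<\sum_{t\ge1}\delta^t(p_tA-\delta p_{t+1}B)d_t=\sum_{t\ge1}\delta^tp_t(Ad_t-Bd_{t-1})\le0 .$$
So $(x_t)$ is the unique optimal program from $x_0$.

There are finitely many types, so one choice of parameters serves for all. The matrices used do not involve $b$ or the linear part of $\omega$, so the final perturbation in Lemma 3 does not affect the argument. ■

## 7. AN EXAMPLE

Take the Leontief economy with
$$\delta=\tfrac34,\qquad a=\operatorname{diag}(\tfrac12,\tfrac23,\tfrac7{10}),\qquad\ell=(\tfrac12,\tfrac13,\tfrac3{10}).$$
Then $h=(1,1,1)$ and $\pi=2(1,2,3)$. A utility with small integer coefficients which attains the bound of Theorem 2 is given by
$$c=(50,75,86),\qquad D=\begin{pmatrix}35&46&49\\46&66&73\\49&73&82\end{pmatrix}.$$
The leading principal minors of $D$ are $35$, $194$ and $11$, so $\omega$ is strictly concave. It is increasing because
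$$\nabla\omega(z)=(1-ez)c+Gz,\qquad G=\begin{pmatrix}15&4&1\\29&9&2\\37&13&4\end{pmatrix}.$$
By (3.1), the consumption $z=\zeta/(e\zeta)$ is competitive when $(G\zeta)_j/j$ attains its maximum at every $j$ in the support of $\zeta$. This happens for each of the seven supports:

| Goods consumed | $\zeta$ | $G\zeta$ |
|---|---|---|
| 1 | (1, 0, 0) | (15, 29, 37) |
| 2 | (0, 1, 0) | (4, 9, 13) |
| 3 | (0, 0, 1) | (1, 2, 4) |
| 1, 2 | (1, 1, 0) | (19, 38, 50) |
| 1, 3 | (1, 0, 8) | (23, 45, 69) |
| 2, 3 | (0, 2, 1) | (9, 20, 30) |
| 1, 2, 3 | (1, 1, 7) | (26, 52, 78) |

**Conclusion:**

When activities outnumber goods by a factor of $20\log\log n$, almost every regime can be an optimal steady state of a single economy with strictly concave quadratic utility. We have not determined where between $m=n/(20\log\log n)$ and $m=n/2$ this ceases to be possible, nor the exact value of $\nu(m,n)$ for $m\ge3$ and $n\ge4$.
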